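# Sharp Variation Bounds for the Proximal-Like Algorithm Using the Quasi D-Function in Convex Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the proximal-like algorithm of Pan and Chen (J. Optim. Theory Appl. 138:95–113, 2008) for minimizing a closed proper convex function under one second-order cone constraint. The problem is assumed to be solvable and strictly feasible, with a constraint matrix of full column rank. For every quasi D-function, we bound the number of $\varepsilon$-fluctuations of the iterates, uniformly over all stepsizes and all objectives having a given solution. In particular, the whole sequence converges, and its limit is optimal when the stepsizes are not summable. If the generating function is strongly convex on bounded intervals and Hölder continuous at zero, as the entropy is, then the squared increments of every subsequence have a uniformly bounded sum, so there are $O(\varepsilon^{-2})$ fluctuations. The exponent 2 is optimal. For cones of dimension at least three, generating functions with a continuous positive second derivative, and any prescribed nonsummable stepsizes, every nonincreasing square-summable sequence is dominated, up to a constant, by the increments of a subsequence of iterates for some Lipschitz convex objective.

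**Keywords** Quasi D-functions · Proximal-like methods · Convex second-order cone programming · Self-contracted sequences · Quadratic variation

## 1 Introduction

This paper concerns the convex second-order cone program (CSOCP)

$$\min\ f(\zeta)\quad\text{s.t.}\quad A\zeta+b\in\mathcal K^n .$$

Here $f:\mathbb R^m\to(-\infty,+\infty]$ is closed, proper and convex, $A\in\mathbb R^{n\times m}$, $b\in\mathbb R^n$, $n\ge2$, and

$$\mathcal K^n:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\}$$

is the second-order cone (SOC). Pan and Chen [1] associated with a strictly convex function $\phi$ on $\mathbb R_+$ a distance-like function $H$ on $\mathcal K^n$, called a quasi D-function, and proposed the iteration

$$\zeta^k=\operatorname*{argmin}_{\zeta}\ \{f(\zeta)+\mu_k^{-1}H(A\zeta+b,\,A\zeta^{k-1}+b)\},\qquad \mu_k>0. \tag{1}$$

Their main result [1, Proposition 4.3] assumes strict feasibility, full column rank of $A$ and $\sum_k\mu_k=\infty$. It states that the objective values tend to the optimal value and that, if solutions exist, the iterates are bounded and their accumulation points are optimal. They asked which further conditions on $\phi$ make the sequence itself converge.

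The classical convergence theory [2, 3] needs the implication $x^k\to x\Rightarrow H(x,x^k)\to0$, which fails at the boundary of the SOC [1, Remark 3.1]. Pauwels [4] showed that, for continuous Legendre kernels on compact domains, this implication holds only on polytopes. Bolte and Pauwels [5] found a continuous Legendre kernel for which Bregman iterates do not converge. Later work on cones obtained optimality of accumulation points for the entropy on symmetric cones [6], and convergence of the sequence for a different, regularized class of distances [7]. Recently, Chen and So [8] and Chen, Fan and So [9] proved convergence of Bregman iterates for subanalytic objectives, with finite length in the framework of [9]. Their kernels are separable, which $H$ is not. Quantitative results for Fejér monotone sequences take the form of rates of metastability, or of convergence rates under a regularity assumption [10, 11].

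For the Euclidean proximal point algorithm, much more than convergence is known. Its iterates are self-contracted in the sense of [12], and hence have finite length, with a bound depending only on the dimension and the diameter [13, 14]. The purpose of this paper is to find the exact counterpart of this fact for (1). We use two measures of movement. The first is

$$V_p:=\sup\Big\{\sum_{r\ge1}\|\zeta^{k_r}-\zeta^{k_{r-1}}\|^p\ \Big|\ 0\le k_0<k_1<\cdots\Big\},\qquad p\ge1 .$$

Thus $V_1$ is the length, and we call $V_2$ the quadratic variation. The second is the number of $\varepsilon$-fluctuations. This is the supremum of all $q$ for which there are indices $i_1<j_1\le i_2<j_2\le\dots\le i_q<j_q$ with $\|\zeta^{j_r}-\zeta^{i_r}\|\ge\varepsilon$ for every $r$.

Under the assumptions of [1] on the problem, and when a solution $\zeta^*$ exists, we prove the following.

1. For every $\phi$ admitted in [1], the number of $\varepsilon$-fluctuations has a bound depending only on $\varepsilon,\phi,A,b,\zeta^0,\zeta^*$ (Theorem 4.1(a)). Convergence follows, so the question in [1] needs no further condition on $\phi$.
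2. If $\phi$ is strongly convex on bounded intervals and Hölder continuous at zero, then $V_2$ has a bound depending only on $\phi,A,b,\zeta^0,\zeta^*$ (Theorem 4.1(b)). This covers all the examples in [1].
3. If $n\ge3$ and $\phi$ has a continuous positive second derivative on $\mathbb R_{++}$, then for any prescribed nonsummable stepsizes there is a problem with $V_p=\infty$ for all $p<2$ (Theorem 5.1 and Corollary 5.1).

The last two statements are the main contribution. Because $V_2$ is a supremum over all subsequences, its finiteness is much stronger than the familiar estimate $\sum_k\|\zeta^k-\zeta^{k-1}\|^2<\infty$, which does not even imply convergence.

Section 2 collects facts about the SOC and $H$. Section 3 bounds the variation of sequences that are self-contracted with respect to $H$, and Section 4 applies the bounds to (1). Section 5 shows that the exponent 2 is optimal, and Section 6 concludes.

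We write $\mathbb R_+$ and $\mathbb R_{++}$ for the nonnegative and the positive reals, and $\operatorname{int}$ for the interior. A number is *dyadic* if it is an integer power of 2. An interval $[i,j]$ of indices consists of integers. For symmetric matrices, $\langle X,Z\rangle=\operatorname{tr}(XZ)$ and $\|X\|$ is the associated norm.

## 2 Preliminaries

The spectral values of $x=(x_1,x_2)$ are $\lambda_1(x)=x_1-\|x_2\|$ and $\lambda_2(x)=x_1+\|x_2\|$. For $B>0$, let $\mathcal K_B:=\{x\in\mathcal K^n\mid\lambda_2(x)\le B\}$, a compact convex set. Given $\phi:\mathbb R_+\to\mathbb R$, put $d(s,t):=\phi(s)-\phi(t)-\phi'(t)(s-t)$. Throughout the paper, $\phi$ has the following property, which is Property 3.1 of [1].

**Property 2.1**

(a) *$\phi$ is continuous and strictly convex on $\mathbb R_+$, and continuously differentiable on $\mathbb R_{++}$.*

(b) *The sublevel sets of $d(\cdot,t)$ and $d(s,\cdot)$ are bounded for all $t>0$ and $s\ge0$.*

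(c) *$\phi'(t)\to-\infty$ as $t\downarrow0$.*

The next property is assumed only where we say so.

**Property 2.2**

(a) *For each $B>0$ there is $\kappa>0$ such that $\phi(t)-\kappa t^2/2$ is convex on $[0,B]$.*

(b) *For some $\gamma\in(0,1]$, $|\phi(t)-\phi(0)|=O(t^\gamma)$ as $t\downarrow0$.*

The three examples in [1] are

$$t\log t-t,\qquad t^2-\sqrt t,\qquad t\log t-(1+t)\log(1+t)+(1+t)\log2 .$$

Their second derivatives are $1/t$, $2+t^{-3/2}/4$ and $1/(t(1+t))$. Each satisfies Property 2.2 with $\gamma=1/2$.

Let $\psi(x):=\phi(\lambda_1(x))+\phi(\lambda_2(x))$. By [1, Lemma 3.2], $\psi$ is continuous and strictly convex on $\mathcal K^n$, and on $\operatorname{int}\mathcal K^n$ it has the gradient

$$\nabla\psi(x)=\Big(\phi'(\lambda_1(x))+\phi'(\lambda_2(x)),\ \big[\phi'(\lambda_2(x))-\phi'(\lambda_1(x))\big]w_x\Big). \tag{2}$$

Here $w_x=x_2/\|x_2\|$, or any unit vector if $x_2=0$. The quasi D-function is

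$$H(z,x):=\psi(z)-\psi(x)-\langle\nabla\psi(x),z-x\rangle,\qquad z\in\mathcal K^n,\ x\in\operatorname{int}\mathcal K^n,$$

and $H=+\infty$ elsewhere. Substituting (2) gives

$$H(z,x)=\sum_{i=1}^2d(\lambda_i(z),\lambda_i(x))+\big[\phi'(\lambda_2(x))-\phi'(\lambda_1(x))\big]\big(\|z_2\|-\langle z_2,w_x\rangle\big), \tag{3}$$

where all three terms are nonnegative. Adding an affine function to $\phi$ changes neither $d$ nor $H$.

**Lemma 2.1** *Let $z\in\mathcal K_B$ and $x\in\mathcal K_B\cap\operatorname{int}\mathcal K^n$.*

(a) *For each $\varepsilon>0$ there is $\tau>0$, depending only on $\varepsilon,\phi,B$, such that $\|z-x\|\ge\varepsilon$ implies $H(z,x)\ge\tau$.*

(b) *Under Property 2.2(a), $H(z,x)\ge\kappa\|z-x\|^2$.*

*Proof* (a) Since $x_2$ and $z_2$ span at most a plane, we may take $n=3$. Convexity gives $H(z,x)\ge\psi(z)+\psi(x)-2\psi((x+z)/2)$. The right-hand side is continuous and positive on the compact set of pairs in $\mathcal K_B$ with $\|z-x\|\ge\varepsilon$.

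(b) In (3), use $d(s,t)\ge\kappa(s-t)^2/2$ and $\phi'(\lambda_2(x))-\phi'(\lambda_1(x))\ge2\kappa\|x_2\|$. The resulting lower bound is

$$\kappa(z_1-x_1)^2+\kappa(\|z_2\|-\|x_2\|)^2+2\kappa(\|z_2\|\|x_2\|-\langle z_2,x_2\rangle)=\kappa\|z-x\|^2. \qquad\square$$

The geometry of the SOC enters through the following lemma.

**Lemma 2.2** *Let $x,z,s,v\in\mathcal K^n\setminus\{0\}$ and $\Gamma>0$.*

(a) *If $\langle v,x\rangle\le\Gamma$, then $\lambda_1(x)\le\Gamma/v_1$ and $\|x-x_1(1,-v_2/v_1)\|\le\sqrt{2\Gamma x_1/v_1}$.*

(b) *If $\langle v,x\rangle$, $\langle v,z\rangle$ and $\langle s,z\rangle$ are at most $\Gamma$, then*

$$\langle s,x\rangle\le3\Gamma\Big(\frac{s_1}{v_1}+\frac{s_1x_1}{v_1z_1}+\frac{x_1}{z_1}\Big).$$

(c) *If, in addition to the hypotheses of* (b), *$\langle s,x\rangle\le\Gamma$, then*

$$|\langle s,z_1x-x_1z\rangle|\le\Gamma(\sqrt{x_1}+\sqrt{z_1})^2\sqrt{s_1/v_1}.$$

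*Proof* Define unit vectors in $\mathbb R^{n+1}$ by

$$x^\sharp:=\Big(\frac{x_2}{x_1},\ \sqrt{1-\frac{\|x_2\|^2}{x_1^2}},\ 0\Big),\qquad s^\flat:=\Big(-\frac{s_2}{s_1},\ 0,\ \sqrt{1-\frac{\|s_2\|^2}{s_1^2}}\Big),$$

and define $z^\sharp,v^\flat$ likewise. Then

$$\langle s,x\rangle=\tfrac12s_1x_1\|x^\sharp-s^\flat\|^2. \tag{4}$$

(a) The first bound follows from $\langle v,x\rangle\ge v_1x_1-v_1\|x_2\|$. The second follows from (4) and $\|x_2/x_1+v_2/v_1\|\le\|x^\sharp-v^\flat\|$.

(b) Apply (4) to each term of

$$\|x^\sharp-s^\flat\|^2\le3\big(\|x^\sharp-v^\flat\|^2+\|v^\flat-z^\sharp\|^2+\|z^\sharp-s^\flat\|^2\big).$$

(c) By (4), the left-hand side is at most

$$\tfrac12s_1x_1z_1\|x^\sharp-z^\sharp\|\big(\|x^\sharp-s^\flat\|+\|z^\sharp-s^\flat\|\big).$$

Put $\omega=x_1^{-1/2}+z_1^{-1/2}$. The last factor is at most $\omega\sqrt{2\Gamma/s_1}$, and the triangle inequality through $v^\flat$ gives $\|x^\sharp-z^\sharp\|\le\omega\sqrt{2\Gamma/v_1}$. $\square$

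## 3 H-Contracted Sequences in SOC and Their Properties

The following definition adapts self-contractedness [12, 13] to $H$.

**Definition 3.1** A sequence $x^0,\dots,x^N$ in $\operatorname{int}\mathcal K^n$ is *H-contracted* if $H(x^l,x^k)\le H(x^l,x^{k-1})$ whenever $1\le k\le l\le N$. It belongs to the class $\mathcal C(m,B,\Lambda)$ if, moreover, it lies in $\mathcal K_B$ and in an affine subspace of dimension at most $m$, and $H(x^l,x^k)\le\Lambda$ whenever $k\le l$.

The class $\mathcal C(m,B,\Lambda)$ is closed under taking subsequences. It therefore suffices to estimate consecutive increments, with constants independent of $N$.

We start with a counting lemma that does not involve the cone. What matters is that its exponent is smaller than 1. Working in phases during which nested convex sets keep nearly the same volume is a familiar device from cutting-plane methods and convex body chasing; see, e.g., [15].

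**Lemma 3.1** *Let $x^0,\dots,x^N$ lie in an affine space of dimension at most $m$. Let $\ell_0,\dots,\ell_N$ be affine functions, and put $h_k:=\ell_{k-1}-\ell_k$. Suppose that $0\le\ell_k(x^l)\le1$ for all $k,l$, and that $h_k(x^l)\ge0$ for $k\le l$. Then, for each $\tau>0$, the number of indices $k$ with $h_k(x^{k-1})\le-\tau$ is at most $C_m\tau^{-(m+1)/(m+2)}$, where $C_m$ depends only on $m$.*

*Proof* Call these indices marked, and let $J$ be their number. We may assume that $J\ge1$, and hence that $\tau\le1$. Keep only the indices $k-1$ and $k$ with $k$ marked. The hypotheses are preserved, so we may assume that $N\le2J$. Since the bound is stronger in lower dimension, we may also assume that the points affinely span $\mathbb R^m$.

Choose affine coordinates in which $0,e_1,\dots,e_m$ are the vertices of a simplex of largest volume with vertices among the $x^l$. By Cramer's rule, all $x^l$ lie in $[-1,1]^m$. Also, the partial derivatives of each $\ell_k$ lie in $[-1,1]$. Set

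$$\eta:=\frac{\tau}{8m(m+1)},\qquad F_k:=\{x^k,\dots,x^N\}\cup\{x^N+\eta e_r\mid1\le r\le m\}.$$

Then $-\eta\le\ell_k\le1+\eta$ on $F_0$, and $h_k\ge-2\eta$ on $F_k$.

Let $U_k$ be the largest volume of a simplex with vertices in $F_k$. This quantity is nonincreasing in $k$ and lies in $[\eta^m/m!,\,4^m]$. Hence $[0,N]$ splits into $E\le C_m\log(2/\tau)$ intervals on which $\lfloor\log_2U_k\rfloor$ is constant.

Fix such an interval $[i,j]$, and let $v^0,\dots,v^m\in F_j$ span a simplex of volume $U_j$. Since $U_i\le2U_j$, Cramer's rule shows that the barycentric coordinates of $x^i,\dots,x^j$ in this simplex lie in $[-2,2]$. For $i<k\le j$, put

$$\omega_k:=\sum_{r=0}^m\big(h_k(v^r)+2\eta\big).$$

Each summand is nonnegative, so $|h_k(v^r)-h_k(v^0)|\le\omega_k$. Telescoping gives

$$\sum_{i<k\le j}\omega_k\le2(m+1)+2\eta(m+1)(j-i). \tag{5}$$

Let $\delta:=\tau^{1/(m+1)}$. Partition $[-2,2]^m$ into at most $(5/\delta)^m$ cubes of side at most $\delta$, and assign each of $x^i,\dots,x^j$ to a cube according to its last $m$ barycentric coordinates. The values of $h_k$ at two points in the same cube differ by at most $m\delta\omega_k$.

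Let $k$ be marked, with $i<k\le j$. Either $k-1$ is the last index in $[i,j]$ assigned to its cube, or that cube contains some $x^l$ with $k\le l\le j$. In the second case,

$$\tau\le h_k(x^l)-h_k(x^{k-1})\le m\delta\omega_k .$$

We add up over the intervals, use (5), and allow one more marked index at the start of each interval. This yields

$$J\le E+E(5/\delta)^m+\frac{m\delta}{\tau}\big(2(m+1)E+4\eta(m+1)J\big).$$

The term containing $J$ on the right equals $\delta J/2\le J/2$. Since $\delta^{-m}=\delta/\tau=\tau^{-m/(m+1)}$, we obtain $J\le C_m\tau^{-m/(m+1)}\log(2/\tau)$, which implies the claim. $\square$

For the rest of this section, fix a sequence in $\mathcal C(m,B,\Lambda)$. The letters $C,c$ denote positive constants that depend only on $\phi,m,B,\Lambda$ and may change from line to line.

By adding an affine function to $\phi$, we arrange that $\phi(0)=0$ and $\phi'\le-1$ on $(0,B]$. Let $G(t):=d(0,t)=t\phi'(t)-\phi(t)$, with $G(0):=0$. Then

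$$0\le G(t)\le|\phi(t)|,\qquad G(t')-G(t)=d(t,t')+t\big(\phi'(t')-\phi'(t)\big)\qquad(0<t<t'\le B). \tag{6}$$

In particular, $G$ is continuous and strictly increasing on $[0,B]$. Define

$$t_k:=x^k_1,\qquad s^k:=-\nabla\psi(x^k),\qquad g_k:=G(\lambda_1(x^k))+G(\lambda_2(x^k)),$$

$$\ell_k(z):=g_k+\langle s^k,z\rangle,\qquad h_k:=\ell_{k-1}-\ell_k .$$

By (2), $s^k\in\mathcal K^n$, $s^k_1\ge2$, and $\ell_k(z)=H(z,x^k)-\psi(z)$ on $\mathcal K^n$. Hence, with $\Gamma:=\Lambda+2|\phi(B)|$,

$$g_k\ge0,\qquad\langle s^k,x^l\rangle\ge0\quad\text{for all }k,l,\qquad\ell_k(x^l)\le\Gamma\quad\text{for }k\le l, \tag{7}$$

$$h_k(x^l)\ge0\quad\text{for }k\le l,\qquad h_k(x^{k-1})=-H(x^{k-1},x^k). \tag{8}$$

For the *step* $k\in[1,N]$, write

$$\Delta_k:=\|x^k-x^{k-1}\|,\qquad\Delta^t_k:=|t_k-t_{k-1}|,\qquad\Delta^g_k:=|g_k-g_{k-1}| .$$

We track three monotone quantities:

$$M_k:=\max_{l\le k}s^l_1,\qquad\rho_k:=\max_{l\ge k}t_l,\qquad R_k:=\max_{l\ge k}|t_l-t_N| .$$

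The first is nondecreasing, and the other two are nonincreasing and at most $B$. They satisfy

$$\Delta_k\le3\rho_{k-1},\qquad\Delta^t_k\le2R_{k-1},\qquad\tfrac12(t_N+R_k)\le\rho_k\le t_N+R_k. \tag{9}$$

The first inequality uses $\|x^k\|\le\sqrt2\,t_k$. The lower bound on $\rho_k$ uses $\rho_k\ge t_N$ and $\rho_k\ge R_k$.

An interval $[i,j]$ is called a *block* if $M_j\le2M_i$ and $\rho_i\le4\rho_j$. Its steps are those $k$ for which $k-1$ or $k$ lies in $[i,j]$. For example, for dyadic $\rho<2B$ and dyadic $M\ge2$, the nonempty sets among

$$P_{\rho,M}:=\{k\mid\rho/2<\rho_k\le\rho,\ M\le M_k<2M\}$$

are blocks, and they partition $[0,N]$.

**Lemma 3.2** *The following statements hold for every block.*

(a) *The number of its steps with $\Delta_k\ge\varepsilon$ has a bound depending only on $\varepsilon,\phi,m,B,\Lambda$.*

(b) *Under Property 2.2(a), for every $r>0$, the sum of $\Delta_k^2$ over its steps with $\Delta_k\le r$ is at most $Cr^\alpha$, where $\alpha:=2/(m+2)$.*

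*Proof* Let the block be $[i,j]$. Choose $v\in\{s^0,\dots,s^i\}$ with $v_1=M_i$, and $z\in\{x^j,\dots,x^N\}$ with $z_1=\rho_j$. For any $k,l\in[i,j]$, (7) and Lemma 2.2(b) give $\langle s^k,x^l\rangle\le3\Gamma(2+8+4)$. Thus $0\le\ell_k(x^l)\le43\Gamma$, and by (8), Lemma 3.1 applies to the functions $\ell_k/(43\Gamma)$ on $[i,j]$. Consequently, at most $C\tau^{-(m+1)/(m+2)}$ of the steps $i<k\le j$ satisfy $H(x^{k-1},x^k)\ge\tau$. The block has at most two other steps.

Part (a) now follows from Lemma 2.1(a).

For (b), we may assume that $r\le3B$. By Lemma 2.1(b), at most $C\varepsilon^{\alpha-2}$ of the steps $i<k\le j$ have $\Delta_k\ge\varepsilon$. Grouping the steps by size bounds the sum by

$$2r^2+C\sum_{\nu\ge0}(2^{-\nu}r)^2(2^{-\nu-1}r)^{\alpha-2}\le Cr^\alpha. \qquad\square$$

The number of blocks cannot be bounded, because the gradients may blow up. However, once $M_k$ is large, the remaining points lie near a ray, and a long step must then change $g_k$.

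**Lemma 3.3**

(a) *For each $\varepsilon>0$ there are $\bar M,\delta>0$, depending only on $\varepsilon,\phi,B,\Lambda$, such that $\Delta_k\ge\varepsilon$ and $M_{k-1}\ge\bar M$ imply $\Delta^t_k\ge\varepsilon/2$ and $\Delta^g_k\ge\delta$.*

(b) *Under Property 2.2, there is a constant $C_0$, depending only on $\phi,B,\Lambda$, such that $\Delta_k>C_0M_{k-1}^{-\gamma/2}$ implies*

$$\Delta_k\le2\Delta^t_k,\qquad\Delta^g_k\ge\tfrac\kappa4(t_k+t_{k-1})\Delta^t_k. \tag{10}$$

*Proof* Write $M=M_{k-1}$, and choose $v\in\{s^0,\dots,s^{k-1}\}$ with $v_1=M$. Lemma 2.2(a) applies to both $x^{k-1}$ and $x^k$. Since $\lambda_2(x)=2x_1-\lambda_1(x)$, it gives

$$\lambda_1(x^{k-1}),\ \lambda_1(x^k)\le\Gamma/M,\qquad\Delta_k\le\sqrt2\,\Delta^t_k+2\sqrt{2B\Gamma/M},$$

$$|\lambda_2(x^k)-\lambda_2(x^{k-1})|\ge2\Delta^t_k-\Gamma/M .$$

If $\bar M$, respectively $C_0$, is large enough, the hypothesis of either part therefore yields

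$$\Delta_k\le2\Delta^t_k,\qquad|\lambda_2(x^k)-\lambda_2(x^{k-1})|\ge\Delta^t_k .$$

Moreover,

$$\Delta^g_k\ge|G(\lambda_2(x^k))-G(\lambda_2(x^{k-1}))|-G(\min\{B,\Gamma/M\}). \tag{11}$$

(a) By compactness and strict monotonicity, there is $\delta>0$ such that $|G(t)-G(t')|\ge2\delta$ whenever $t,t'\in[0,B]$ and $|t-t'|\ge\varepsilon/2$. Enlarge $\bar M$ so that the last term of (11) is at most $\delta$.

(b) By (6) and Property 2.2(a), $|G(t')-G(t)|\ge\frac\kappa2|t'^2-t^2|$. Since $\lambda_2(x)\ge x_1$, the first term on the right of (11) is at least

$$\tfrac\kappa2(t_k+t_{k-1})\Delta^t_k\ge\tfrac\kappa2(\Delta^t_k)^2\ge\tfrac\kappa8C_0^2M^{-\gamma}.$$

By (6) and Property 2.2(b), the last term of (11) is at most $CM^{-\gamma}$. For large $C_0$, it is at most half of $\frac\kappa2(t_k+t_{k-1})\Delta^t_k$. $\square$

It remains to control the changes of $g_k=\ell_k(0)$. By (8), $\ell_k$ decreases at the later points of the sequence, but the vertex $0$ is not one of them. We replace the vertex by an affine combination of two later points.

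For dyadic $R<2B$, let $I_R:=\{k\mid R/2<R_k\le R\}$. Suppose that this interval is nonempty, say $I_R=[i,j]$. Then $j<N$ and $|t_j-t_N|>R/2$, because $R_N=0$ and $R_{j+1}\le R/2<R_j$. Put

$$\hat z:=\frac{t_jx^N-t_Nx^j}{t_j-t_N},\qquad E_k:=\frac{8B\Gamma}{R}\sqrt{\frac{M_k}{M_j}}\quad(k\in I_R),$$

$$I_{R,\nu}:=\{k\in I_R\mid2^{-\nu-1}<M_k/M_j\le2^{-\nu}\},\qquad\nu=0,1,\dots$$

Note that $E_k$ is nondecreasing in $k$.

**Lemma 3.4** *With this notation, the following statements hold.*

(a) *$|\ell_k(\hat z)-g_k|\le E_k$ for $k\in I_R$. Hence $|h_k(\hat z)|\ge\Delta^g_k-2E_k$ for $i<k\le j$.*

(b) *$|h_k(\hat z)|\le\frac2R\big(t_jh_k(x^N)+t_Nh_k(x^j)\big)$ for $i<k\le j$.*

(c) *Each nonempty $I_{R,\nu}$ is a block.*

*Proof* For (a), apply Lemma 2.2(c) with $x=x^N$, $z=x^j$, $s=s^k$, and $v\in\{s^0,\dots,s^j\}$ such that $v_1=M_j$. Its hypotheses hold by (7). Part (b) follows from (8), since $h_k$ is affine. For (c), (9) gives $(t_N+R)/4\le\rho_k\le t_N+R$ on $I_R$. $\square$

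We can now prove the two main estimates.

**Proposition 3.1** *For each $\varepsilon>0$, the number of steps with $\Delta_k\ge\varepsilon$ of a sequence in $\mathcal C(m,B,\Lambda)$ has a bound depending only on $\varepsilon,\phi,m,B,\Lambda$.*

*Proof* In this proof, "boundedly many" refers to a bound of that kind. Take $\bar M$ and $\delta$ from Lemma 3.3(a). A step with $\Delta_k\ge\varepsilon$ has $\rho_{k-1}\ge\varepsilon/3$. Those with $M_{k-1}<\bar M$ are therefore steps of boundedly many blocks $P_{\rho,M}$, and Lemma 3.2(a) bounds their number.

Every other step with $\Delta_k\ge\varepsilon$ has $\Delta^g_k\ge\delta$ and, by (9), $R_{k-1}\ge\varepsilon/4$. Thus $k-1\in I_R=[i,j]$ for one of boundedly many $R\ge\varepsilon/4$. Fix $R$ and set aside the single step $k=j+1$.

If $E_k>\delta/4$, then $k$ lies in one of boundedly many blocks $I_{R,\nu}$, and Lemma 3.2(a) applies again. If $E_k\le\delta/4$, then $|h_k(\hat z)|\ge\delta/2$ by Lemma 3.4(a). This happens boundedly many times, because Lemma 3.4(b), (7) and telescoping give

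$$\sum_{i<k\le j}|h_k(\hat z)|\le4B\Gamma/R. \qquad\square$$

**Proposition 3.2** *Under Property 2.2, every sequence in $\mathcal C(m,B,\Lambda)$ satisfies $\sum_{k=1}^N\Delta_k^2\le C$, where $C$ depends only on $\phi,m,B,\Lambda$.*

*Proof* We divide the steps into three groups.

*Group 1: $\Delta_k\le C_0M_{k-1}^{-\gamma/2}$.* If $k-1\in P_{\rho,M}$, then

$$\Delta_k\le\min\{3\rho,\,C_0M^{-\gamma/2}\}\le C\rho^{1/2}M^{-\gamma/4}.$$

By Lemma 3.2(b), this group contributes at most $C\sum_{\rho,M}\rho^{\alpha/2}M^{-\alpha\gamma/4}\le C$, the sum being over dyadic $\rho<2B$ and $M\ge2$.

Each remaining step satisfies (10). In particular $\Delta^t_k>0$, so $k-1\in I_R=[i,j]$ for some dyadic $R<2B$, and

$$\Delta_k\le4R,\qquad\Delta_k^2\le C\Delta^g_k. \tag{12}$$

The steps with $k=j+1$ contribute at most $16\sum_RR^2\le C$. From now on, $i<k\le j$.

*Group 2: the remaining steps with $\Delta^g_k<4E_k$.* If $k\in I_{R,\nu}$, then (12) and the inequality $\min\{u,u'\}\le u^{3/4}u'^{1/4}$ give

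$$\Delta_k\le C\min\{R,\,R^{-1/2}2^{-\nu/4}\}\le CR^{5/8}2^{-\nu/16}.$$

By Lemmas 3.4(c) and 3.2(b), this group contributes at most $C\sum_{R,\nu}R^{5\alpha/8}2^{-\nu\alpha/16}\le C$.

*Group 3: the remaining steps with $\Delta^g_k\ge4E_k$.* Fix $R$, and suppose that the set $T_R$ of these steps with $k-1\in I_R$ is nonempty. For $k\in T_R$,

$$\frac{\Delta^t_k}{t_k+t_{k-1}}\le\frac{3R}{R+t_N}.$$

Indeed, if $R>t_N/2$, the right-hand side exceeds 1. If $R\le t_N/2$, then $t_k+t_{k-1}\ge t_N$ and $\Delta^t_k\le2R$. Also, $\Delta^g_k\le2|h_k(\hat z)|$ by Lemma 3.4(a). Combining these facts with (10) and Lemma 3.4(b), we get

$$\Delta_k^2\le C\frac{\Delta^t_k}{t_k+t_{k-1}}\,\Delta^g_k\le\frac{C}{R+t_N}\big(t_jh_k(x^N)+t_Nh_k(x^j)\big). \tag{13}$$

Let $k^*:=\max T_R$, and put

$$D_R:=\sum_{i<k\le k^*}h_k(x^N),\qquad D'_R:=\sum_{i<k\le k^*}h_k(x^j).$$

All summands are nonnegative. Since the intervals $I_R$ are disjoint, (7) gives $\sum_RD_R\le\Gamma$. It also gives $D'_R\le\Gamma$.

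We need a second bound on $D'_R$. As $k^*\in T_R$, we have $E_i\le E_{k^*}\le\Delta^g_{k^*}/4\le\Gamma/4$. Lemma 3.4(a) then yields $|\ell_i(\hat z)-\ell_{k^*}(\hat z)|\le2\Gamma$. The definition of $\hat z$ shows that

$$t_ND'_R=t_jD_R-(t_j-t_N)\big(\ell_i(\hat z)-\ell_{k^*}(\hat z)\big)\le t_jD_R+2\Gamma R .$$

Together, the two bounds give $t_ND'_R\le t_jD_R+2\Gamma\min\{R,t_N\}$. Summing (13) and using $t_j\le R+t_N$, we obtain

$$\sum_{k\in T_R}\Delta_k^2\le C\Big(D_R+\min\Big\{\frac R{t_N},\frac{t_N}R\Big\}\Big).$$

The sum of the right-hand side over all dyadic $R$ is at most $C(\Gamma+4)$. $\square$

## 4 Proximal-Like Algorithm for the CSOCP

Let

$$\mathcal F:=\{\zeta\mid A\zeta+b\in\mathcal K^n\},\qquad\mathcal F^\circ:=\{\zeta\mid A\zeta+b\in\operatorname{int}\mathcal K^n\}.$$

Write $f_*:=\inf_{\mathcal F}f$, let $\mathcal F^*$ be the solution set, and put $\sigma_N:=\sum_{k=1}^N\mu_k$. The iteration (1) starts from $\zeta^0\in\mathcal F^\circ$. The assumptions are those of [1]:

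(A1) $f_*>-\infty$, and $f$ is finite at some point of $\mathcal F^\circ$.

(A2) $A$ has rank $m$.

We use the following known facts.

**Proposition 4.1** ([1, Propositions 4.1–4.3]) *Under* (A1)–(A2), *the iteration* (1) *is well defined and stays in $\mathcal F^\circ$. The sequence $\{f(\zeta^k)\}$ is nonincreasing, and it tends to $f_*$ if $\sigma_N\to\infty$. With $x^k:=A\zeta^k+b$,*

$$\mu_k\big(f(\zeta^k)-f(\zeta)\big)\le H(A\zeta+b,x^{k-1})-H(A\zeta+b,x^k)\qquad\text{for all }\zeta\in\mathcal F,\ k\ge1. \tag{14}$$

**Theorem 4.1** *Suppose that* (A1)–(A2) *hold and that $\zeta^*\in\mathcal F^*$. Let $\{\zeta^k\}$ be generated by* (1) *with arbitrary positive stepsizes.*

(a) *For each $\varepsilon>0$, the number of $\varepsilon$-fluctuations of $\{\zeta^k\}$ has a finite bound depending only on $\varepsilon,\phi,A,b,\zeta^0,\zeta^*$.*

(b) *If $\phi$ satisfies Property 2.2, there is a constant $C$, depending only on $\phi,A,b,\zeta^0,\zeta^*$, such that*

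$$\sum_{r\ge1}\|\zeta^{k_r}-\zeta^{k_{r-1}}\|^2\le C\qquad\text{for all }0\le k_0<k_1<\cdots .$$

*In particular, there are at most $C/\varepsilon^2$ $\varepsilon$-fluctuations.*

(c) *The sequence $\{\zeta^k\}$ converges, whether or not Property 2.2 holds. If $\sigma_N\to\infty$, its limit belongs to $\mathcal F^*$.*

*Proof* Put $x^*:=A\zeta^*+b$. By (3), and by (14) with $\zeta=\zeta^*$,

$$d(\lambda_2(x^*),\lambda_2(x^k))\le H(x^*,x^k)\le H(x^*,x^0).$$

Property 2.1(b) therefore gives a number $B$, depending only on $\phi,x^0,x^*$, such that $x^k\in\mathcal K_B$ for all $k$.

For $1\le k\le l$ we have $f(\zeta^l)\le f(\zeta^k)<\infty$. Hence (14) with $\zeta=\zeta^l$ yields $H(x^l,x^k)\le H(x^l,x^{k-1})$. It follows that

$$H(x^l,x^k)\le\Lambda:=\max_{z\in\mathcal K_B}H(z,x^0)\qquad(k\le l).$$

Thus every finite subsequence of $\{x^k\}$ belongs to $\mathcal C(m,B,\Lambda)$. By (A2), $\|x^k-x^l\|\ge\varsigma\|\zeta^k-\zeta^l\|$, where $\varsigma>0$ is the least singular value of $A$.

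Part (a) follows from Proposition 3.1, applied to the subsequence formed by the endpoints of the fluctuations. Part (b) follows from Proposition 3.2.

By (a), $\{\zeta^k\}$ is a Cauchy sequence, and its limit $\bar\zeta$ lies in the closed set $\mathcal F$. If $\sigma_N\to\infty$, lower semicontinuity and Proposition 4.1 give $f(\bar\zeta)\le f_*$. This proves (c). $\square$

**Remark 4.1** The objective enters the constants only through the location of one solution. No Lipschitz constant, error bound or subanalyticity is involved. The proof also applies to any other method that stays in $\mathcal F^\circ$, does not increase $f$, and satisfies (14), with the optimality claim in (c) requiring $f(\zeta^k)\to f_*$.

## 5 Optimality of the Quadratic Variation Bound

We now show that square summability is the only restriction on the decay of the increments. Building a convex function around a prescribed trajectory is in the spirit of [5]. Our trajectory approaches the boundary tangentially, which is the phenomenon described in [4, Sect. 2.1].

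**Theorem 5.1** *Let $n\ge3$, and let $\phi$ satisfy Property 2.1 and have a continuous positive second derivative on $\mathbb R_{++}$. Let $\{\mu_k\}$ be positive with $\sigma_N\to\infty$. Let $\{a_i\}_{i\ge1}$ be positive and nonincreasing with $\sum_ia_i^2<\infty$.*

*Then there are a Lipschitz convex function $f:\mathbb R^n\to\mathbb R$ attaining its minimum on $\mathcal K^n$, and a point $\zeta^0\in\operatorname{int}\mathcal K^n$, for which the iteration* (1) *with $A=I$ and $b=0$ satisfies*

$$\|\zeta^{k_i}-\zeta^{k_{i-1}}\|\ge c\,a_i\qquad(i\ge1)$$

*for some $c>0$ and some indices $k_0<k_1<\cdots$.*

*Proof* It suffices to treat $n=3$. For larger $n$, let $f$ depend on the first three coordinates only and set the other coordinates of the iterates to zero; by (2), the optimality conditions are preserved.

Identify $(\xi_1,\xi_2,\xi_3)$ with the symmetric matrix

$$X=\begin{pmatrix}\xi_1+\xi_2&\xi_3\\ \xi_3&\xi_1-\xi_2\end{pmatrix}.$$

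The spectral values become eigenvalues, and $\psi$ becomes $\operatorname{tr}\phi(X)$. With gradients and subgradients taken in the trace inner product, a positive definite $X^+$ is the iterate following $X$ with stepsize $\mu$ whenever

$$\phi'(X)-\phi'(X^+)\in\mu\,\partial f(X^+). \tag{15}$$

Add a linear function to $\phi$ so that $\phi'(1)=0$, and let $\chi:=(\phi')^{-1}$. This function is continuously differentiable on an open interval containing $(-\infty,0]$, with $\chi'>0$ and $\chi(0)=1$. Since $-t\phi'(t)\le\phi(0)-\phi(t)$, we have $\chi(-M)=O(1/M)$ as $M\to\infty$. Fix $\delta>0$ with $\chi'(0)\delta^2=1/48$.

*Step 1: the path.* Put $\varepsilon_1:=1/2$ and, for $k\ge2$,

$$\varepsilon_k:=\tfrac12\max\{a_k/a_1,\ k^{-2/3},\ \varepsilon_{k-1}\}.$$

Then $\varepsilon_{k-1}/2\le\varepsilon_k\le\varepsilon_{k-1}$. Also $\sum_k\varepsilon_k^2<\infty$, because $4\varepsilon_k^2\le a_k^2/a_1^2+k^{-4/3}+\varepsilon_{k-1}^2$. Define

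$$\beta_k:=\prod_{j\le k}(1-\varepsilon_j)^{-1},\qquad c_k:=\prod_{j>k}(1+4\varepsilon_j^2),\qquad\eta_k:=(-1)^k\delta\varepsilon_k .$$

We have $c_k\to1$ and $|\eta_k-\eta_{k-1}|\le3\delta\varepsilon_k$. Since $\beta_k\ge\exp(k^{1/3}/2)$, we also have $1/\beta_k=o(\varepsilon_k)$.

Let $P(\beta):=(1,-\beta)^T(1,-\beta)$, and set

$$S_k:=c_kP(\beta_k)-\eta_kI,\qquad W_k:=S_k-S_{k-1}.$$

A direct computation gives

$$\operatorname{tr}W_k=(2+o(1))\varepsilon_k\beta_k^2\to\infty. \tag{16}$$

For large $k$, *arc $k$* is the curve

$$X_k(\tau):=\chi(-S_{k-1}-\tau W_k),\qquad0\le\tau\le1 .$$

It joins $X_{k-1}$ to $X_k:=\chi(-S_k)$.

We describe the points of arc $j$. The matrix $(1-\tau)c_{j-1}P(\beta_{j-1})+\tau c_jP(\beta_j)$ is positive semidefinite, with trace $(1+o(1))\beta_j^2$ and determinant

$$\tau(1-\tau)c_{j-1}c_j(\beta_j-\beta_{j-1})^2=O(\varepsilon_j^2\beta_j^2).$$

Its smaller eigenvalue is therefore $O(\varepsilon_j^2)$. Its leading eigenvector lies in the cone spanned by $(1,-\beta_{j-1})$ and $(1,-\beta_j)$, because these two vectors have a positive inner product. Hence $-S_{j-1}-\tau W_j$ has eigenvalues $\eta$ and $-M$, and an eigenvector $(1,\theta)$ for $\eta$, where

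$$|\eta|\le\delta\varepsilon_{j-1}+O(\varepsilon_j^2),\qquad M=(1+o(1))\beta_j^2,\qquad1/\beta_j\le\theta\le1/\beta_{j-1}. \tag{17}$$

In particular, arc $j$ is well defined for large $j$. If $Q(\theta)$ is the orthogonal projector onto the line through $(1,\theta)$, then

$$X_j(\tau)=qI+(t-q)Q(\theta),\qquad t=\chi(\eta),\qquad q=\chi(-M)=O(\beta_j^{-2}).$$

At the endpoint $X_k$ we have exactly $\eta=\eta_k$ and $\theta=\theta_k:=1/\beta_k$. We write $t_k,q_k$ for the corresponding values of $t,q$.

*Step 2: for large $k$, every $X$ on an arc $j\ge k+2$ satisfies*

$$\langle W_k,X_k-X\rangle\ge\varepsilon_k^2/4. \tag{18}$$

Write $\varepsilon=\varepsilon_k$ and $u=1-\beta_k\theta$. By (17), $\varepsilon/2\le\varepsilon_{k+1}\le u\le1$. Since $\langle P(\beta),Q(\theta)\rangle=(1-\beta\theta)^2/(1+\theta^2)$, we have

$$\langle W_k,Q(\theta)\rangle=-\frac{c_k\pi(u)}{1+\theta^2}-(\eta_k-\eta_{k-1}),\qquad\pi(u):=(1+4\varepsilon^2)\big(u+\varepsilon(1-u)\big)^2-u^2 .$$

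The same formula holds for $\theta_k$, with $u=0$ and $\pi(0)=(1+4\varepsilon^2)\varepsilon^2$. For $\varepsilon/2\le u\le1$,

$$\pi(u)\ge2\varepsilon u(1-u)+\varepsilon^2(1-u)^2+4\varepsilon^2u^2\ge\varepsilon^2(2-3u+5u^2)\ge\tfrac32\varepsilon^2 .$$

By (16), the eigenvalue $M$ at $X$ exceeds the one at $X_k$, so $(q_k-q)\operatorname{tr}W_k\ge0$. Dropping this term gives

$$\langle W_k,X_k-X\rangle\ge c_k\Big[\frac{(t-q)\pi(u)}{1+\theta^2}-\frac{(t_k-q_k)\pi(0)}{1+\theta_k^2}\Big]-3\delta\varepsilon\,|t-q-t_k+q_k| .$$

By (17), uniformly in $j$, we have $|t-t_k|\le(2\delta\chi'(0)+o(1))\varepsilon$ and $q,q_k=o(\varepsilon)$. The right-hand side is therefore at least

$$\big(\tfrac12-6\chi'(0)\delta^2-o(1)\big)\varepsilon^2=\big(\tfrac38-o(1)\big)\varepsilon^2,$$

which proves (18).

*Step 3: for large $k$ and all $\tau\in[0,1]$,*

$$\frac{d}{d\tau}\langle W_k,X_k(\tau)\rangle<0,\qquad\frac{d}{d\tau}\langle W_k,X_{k+1}(\tau)\rangle<0. \tag{19}$$

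Let superscripts denote matrix entries in the orthonormal basis obtained by normalizing $(1,\theta)$ and $(-\theta,1)$. The Daleckii–Krein formula for the derivative of a matrix function [16, Theorem V.3.3] gives

$$-\frac{d}{d\tau}\langle W_k,X_j(\tau)\rangle=\chi'(\eta)W_k^{11}W_j^{11}+2\frac{t-q}{\eta+M}W_k^{12}W_j^{12}+\chi'(-M)W_k^{22}W_j^{22}. \tag{20}$$

The three coefficients are positive, which settles the case $j=k$.

Now let $j=k+1$ and $i\in\{k,k+1\}$. For $\beta\in[\beta_{k-1},\beta_{k+1}]$, (17) gives $\beta\theta=1+O(\varepsilon_k)$. Hence $P(\beta)^{11}=O(\varepsilon_k^2)$, and by (16),

$$|W_i^{11}|\le3\delta\varepsilon_k+O(\varepsilon_k^2),\qquad W_i^{22}=\operatorname{tr}W_i-W_i^{11}>0 .$$

Next, $(1+\theta^2)P(\beta)^{12}=(\beta\theta-1)(\beta+\theta)$. This quantity is $O(\varepsilon_k\beta_k)$, and its derivative in $\beta$ is $2\beta\theta+\theta^2-1=1+o(1)$. Therefore

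$$W_i^{12}=(1+o(1))(\beta_i-\beta_{i-1})+O(\varepsilon_k^3\beta_k)=(1+o(1))\varepsilon_i\beta_k .$$

Consequently, (20) is at least

$$(2-o(1))\varepsilon_k\varepsilon_{k+1}-(9\chi'(0)\delta^2+o(1))\varepsilon_k^2\ge\big(\tfrac{13}{16}-o(1)\big)\varepsilon_k^2>0 .$$

*Step 4: the objective.* Fix $\bar k$ so that all the preceding statements hold for $k\ge\bar k$. Let the path consist of the arcs $k>\bar k$. It is bounded; call its diameter $D$.

Put $U_k(X):=\langle W_k,X-X_k\rangle$. The arcs are continuously differentiable, so (18) and (19) provide numbers $0<\kappa_k\le\|W_k\|$ such that

$$U_k(X)\ge\kappa_k\|X-X_k\|\ \text{ on arc }k,\qquad U_k(X)\le-\kappa_k\|X-X_k\|\ \text{ on all later arcs}. \tag{21}$$

Split the stepsizes $\mu_1,\mu_2,\dots$ into consecutive finite groups, indexed by $k>\bar k$, and let $1/\nu_k$ be the sum of group $k$. Since $\sigma_N\to\infty$, the groups can be chosen one after another so that

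$$\nu_{k+1}\|W_{k+1}\|\le\nu_k\kappa_k\min\{1/2,\ \|X_k-X_{k-1}\|/D\}. \tag{22}$$

In particular, $\nu_k\|W_k\|$ decreases at least geometrically. Define

$$p_k:=\sum_{j>k}\nu_jU_j(X_{j-1}),\qquad L_k:=p_k+\nu_kU_k,\qquad f:=\sup_{k>\bar k}L_k .$$

The numbers $p_k$ are positive and decrease to zero. The function $f$ is finite, convex and Lipschitz. It is nonnegative, because $L_k\to0$ pointwise.

We claim that $f=L_j$ on arc $j$. Since $L_{k+1}(X_k)=p_k=L_k(X_k)$,

$$L_k(X)-L_{k+1}(X)=\nu_kU_k(X)-\nu_{k+1}\langle W_{k+1},X-X_k\rangle .$$

By (21) and (22), this difference is nonnegative on arc $k$ and nonpositive on all later arcs. Hence $L_k\le L_j$ on arc $j$ for all $k\le j+1$. For $k\ge j+2$ and $X$ on arc $j$, (21) and (22) give

$$L_k(X)\le p_k+D\nu_k\|W_k\|\le p_k+\nu_{k-1}U_{k-1}(X_{k-2})\le p_{k-2}\le p_j\le L_j(X).$$

This proves the claim. It follows that $\nu_jW_j\in\partial f(X)$ for every $X$ on arc $j$. Moreover, $X_k\to Q(0)$ and $f(X_k)=p_k\to0$, so $Q(0)$ minimizes $f$ on the cone.

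*Step 5: the iterates.* Start from $X_{\bar k}$. On arc $j$ we have $-\phi'(X_j(\tau))=S_{j-1}+\tau W_j$. By (15), a step of size $\mu$ therefore takes $X_j(\tau)$ to $X_j(\tau+\mu\nu_j)$, provided that $\tau+\mu\nu_j\le1$. The stepsizes of group $j$ add up to $1/\nu_j$, so they take $X_{j-1}$ exactly to $X_j$. Thus $\{X_k\}_{k\ge\bar k}$ is a subsequence of the iterates.

The larger eigenvalue of $X_k$ is $\chi(\eta_k)$, and the $\eta_k$ alternate in sign. Hence $\|X_k-X_{k-1}\|\ge c'\varepsilon_k$ for some $c'>0$. Finally,

$$\varepsilon_{\bar k+i}\ge2^{-\bar k}\varepsilon_i\ge2^{-\bar k-1}a_i/a_1,$$

which completes the proof. $\square$

**Corollary 5.1** *Let $n$, $\phi$ and $\{\mu_k\}$ be as in Theorem 5.1. There is a CSOCP satisfying the hypotheses of Theorem 4.1, together with a starting point, for which $V_p=\infty$ for all $p\in[1,2)$. For some $c>0$ and all small $\varepsilon$, its iterates have at least $c\,\varepsilon^{-2}/\log^2(1/\varepsilon)$ $\varepsilon$-fluctuations.*

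*Proof* Apply Theorem 5.1 with $a_i=1/(\sqrt i\,\log(i+1))$. $\square$

In particular, the iterates can have infinite length for the entropy $\phi(t)=t\log t-t$ with $\mu_k\equiv1$.

## 6 Conclusions

Under (A1)–(A2) and solvability, the proximal-like algorithm with any quasi D-function converges, and the number of its $\varepsilon$-fluctuations is bounded uniformly over the stepsizes and over the objectives having a given solution. For the entropy and the other examples of [1], and for $n\ge3$, the exact variation exponent is 2: the quadratic variation is always bounded, while the $p$-variation can be infinite for every $p<2$. This contrasts with the Euclidean proximal point algorithm, whose iterates have finite length.

Our results concern a single second-order cone. We have not optimized the dependence of the constants on $m$, and we do not know whether the Hölder condition in Property 2.2(b) can be dropped from Theorem 4.1(b).
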